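# On the Second-Order Runtime of Reinforcement Learning Hyper-Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three selection hyper-heuristics are known to optimise LeadingOnes with the operators RLS₁ and RLS₂ in the best possible expected time up to $o(n^2)$: Generalised Random Gradient (GRG), Adaptive Random Gradient (ARG) and the Reinforcement Learning Hyper-heuristic (RLHH). The price they pay for learning is hidden in this remainder, which we call the *overhead*. For this benchmark and these two operators, we prove that the smallest overhead of RLHH over all settings of its five parameters is $\Theta(n^{3/2})$. The smallest overhead of GRG over all learning periods is $\Theta(n^2/\log^2 n)$. ARG has overhead $\Omega(n^{5/3})$ throughout the parameter range in which its optimality has been proved. Hence suitably configured reinforcement learning improves on both overheads by a polynomial factor. In contrast, the previously analysed configuration of RLHH is slower than well-tuned GRG for all sufficiently large $n$.

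## 1 Introduction

A selection hyper-heuristic (HH) is given several low-level heuristics and uses their past performance to decide which one to apply next [4]. A basic question is whether elaborate learning mechanisms make these decisions better than simple ones.

The most precise answers concern LeadingOnes. With the operators RLS₁ and RLS₂, which flip one and two bits, the best possible expected runtime is
$$T_{\rm Opt}=\tfrac{1+\ln 2}{4}n^2+O(n).$$
Lissovoi, Oliveto and Warwicker [11] proved that the Generalised Random Gradient (GRG) HH achieves $T_{\rm Opt}+o(n^2)$. Doerr, Oliveto and Warwicker [7] proved the same for the Adaptive Random Gradient (ARG) HH, which adjusts its own learning period. Both results extend to any constant number of operators.

Less is known about reinforcement learning. Doerr, Doerr and Yang [6] analysed a purpose-built mechanism on OneMax. For the additive Reinforcement Learning Hyper-heuristic (RLHH) [13], Alanazi and Lehre [1] identified parameter ranges in which no learning takes place. The closest work to ours is by Oliveto, Wang, Wu and Xu [14], who gave a configuration of RLHH with expected runtime $T_{\rm Opt}+o(n^2)$. In their experiments RLHH is sometimes ahead of GRG and sometimes behind it, depending on the weight cap and the problem size.

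These theorems cannot rank the three algorithms, because the differences lie in the **overhead**
$$D=\mathbb E[T]-T_{\rm Opt}.$$
In this paper we ask how small the overhead of RLHH can be, and whether the random gradient mechanisms can match it. To our knowledge, the order of the overhead has not been determined for any of them. We prove the following for LeadingOnes with RLS₁ and RLS₂.

| Algorithm | Parameters | Overhead | Result |
|---|---|---|---|
| RLHH | best possible | $\Theta(n^{3/2})$ | Theorems 1, 2 |
| RLHH | as in [14], with cap $n/\log^{1+\gamma}n$ | at least $(1-o(1))\,n^2/\log^{1+\gamma}n$ | Corollary 1 |
| GRG | best possible | $\Theta(n^2/\log^2n)$ | Theorem 3 |
| ARG | the range analysed in [7] | $\Omega(n^{5/3})$ | Theorem 4 |

The lower bound for RLHH covers every reward, penalty, floor, cap and initial weight, with arbitrary dependence on $n$. It arises because RLS₁ has the same success probability when it is the wrong choice as when it is the right one. If its weight decays slowly, one lucky early success is expensive. If its weight decays quickly, RLS₂ is retried too often late in the run.

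We use several classical ideas. Lemma 1(a) combines the level-by-level analysis of LeadingOnes [3,5] with the regret decomposition of bandit theory [10]. RLHH resembles the reinforcement model with a reference point of Erev and Roth [9]. We treat its weights as reflected random walks, using the exponential martingales of queueing and ruin theory [2]. Such martingales also appear in [14], but our proofs do not depend on the results of that paper.

## 2 Preliminaries

This section defines the algorithms and the benchmark, and collects the estimates shared by the later sections. Throughout, $n$ is sufficiently large.

### 2.1 Algorithms

Each algorithm starts from a uniformly random string in $\{0,1\}^n$. In each step it selects $j\in\{1,2\}$ and applies RLS$_j$, which flips $j$ distinct uniformly chosen bits. The step is a *success* if the fitness strictly increases, and only then is the new string kept. The runtime $T$ is the number of steps until the optimum is reached.

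**RLHH** [1,13,14]. A *configuration* consists of a reward $\alpha>0$, a penalty $\beta>0$, and values $0<w_{\min}\le w\le w_{\max}$. We call $w_{\min}$ the *floor* and $w_{\max}$ the *cap*. The cap may be infinite. Both weights $w_1,w_2$ start at $w$, and each step proceeds as follows.

1. Select $j$ with probability $p_j=w_j/(w_1+w_2)$ and apply RLS$_j$.
2. After a success, set $w_j\leftarrow\min(w_j+\alpha,w_{\max})$.
3. After a failure, set $w_j\leftarrow\max(w_j-\beta,w_{\min})$.

Multiplying all five parameters by the same number changes nothing, so we normalise $\alpha=1$.

**GRG** [11]. Choose an operator uniformly at random and apply it until it has failed $\tau$ times in a row. Then repeat. The positive integer $\tau$ is the *learning period*.

**ARG** [7]. The parameters are an integer $\sigma$ and a constant $F>1$. Initially $\tau=1$ and the operator is uniformly random. In each *round* the current operator is applied for up to $\lceil\tau\rceil$ steps. If it reaches $\sigma$ successes, the round ends at once, the operator is kept, and $\tau\leftarrow\tau F^{-1/\sigma^2}$. Otherwise the round *fails*, $\tau\leftarrow\tau F^{1/\sigma}$, and an operator is drawn uniformly again.

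### 2.2 Benchmark Function

LeadingOnes is the function $\mathrm{LO}(s)=\sum_{i=1}^n\prod_{k\le i}s_k$. At fitness $i<n$, the success probabilities of the two operators are
$$P_1(i)=\frac1n,\qquad P_2(i)=\frac{1+g(i)}n,\qquad\text{where } g(i)=1-\frac{2i}{n-1}\in[-1,1].$$

The algorithms observe only fitness values. Given these observations, the bits behind the first zero remain independent and uniform. Consequently, each level $i<n$ is visited independently with probability $1/2$ (see [3,5]). With $P^*=\max(P_1,P_2)$, always using the better operator takes expected time
$$T_{\rm Opt}=\frac12\sum_{i=0}^{n-1}\frac1{P^*(i)}=\frac{1+\ln2}{4}n^2+O(n).$$

### 2.3 Mathematical Tools

We use the following standard facts [8,12].

**Summing drifts.** Let $(Y_t)$ be adapted to $(\mathcal F_t)$ with bounded increments. For stopping times $\rho\le\rho'$ of finite expectation,
$$\mathbb E[Y_{\rho'}-Y_\rho]=\mathbb E\sum_{\rho\le t<\rho'}\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t].$$

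**Maximal inequalities.** A non-negative supermartingale satisfies $\Pr(\sup_tY_t\ge y)\le\mathbb E[Y_0]/y$. A martingale satisfies $\mathbb E[\sup_tM_t^2]\le4\sup_t\mathbb E[M_t^2]$.

**Chernoff bounds.** For constant $\varepsilon>0$, a binomial variable deviates from its mean $\mu$ by at least $\varepsilon\mu$ with probability at most $2e^{-\Omega(\mu)}$.

### 2.4 Notation and Basic Estimates

For a step $0\le t<T$, let $i_t$ be the current fitness, $g_t=g(i_t)$, and $J_t$ the selected operator. The filtration records fitness values, past selections and the state of the learning mechanism, but not the bit strings.

A *stage* is a set of steps $I=[\rho,\rho')$ between two stopping times. We write $N_j(I)$ for the number of RLS$_j$ steps in $I$, and omit $I$ for the whole run. *Phase 1* consists of the steps with $g_t\ge0$, and *Phase 2* of the remaining steps. We also define an *early stage*, a *late stage* and a time horizon:
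$$\mathcal E=\{t<T:g_t\ge\tfrac12\},\qquad \mathcal L=\{t<T:g_t\le-\tfrac12\},\qquad B=\lfloor n^2/40\rfloor .$$

For RLHH we have $w_1+w_2\le2w+n$, so $p_1$ is bounded away from zero and $\mathbb E[T]<\infty$. GRG also has finite expected runtime, because each new choice is RLS₁ with probability $1/2$. For ARG we prove only a lower bound, so we may assume finiteness.

**Lemma 1.** *The following hold for all three algorithms.*

(a) *Charge $g_t/(1+g_t)$ to each RLS₁ step in Phase 1, and $|g_t|$ to each RLS₂ step in Phase 2. The expected total charge equals $D$.*

(b) *Fix $k$ fitness levels. From any state, the expected number of steps at these levels that use an operator with success probability at least $1/n$ is at most $kn$. In particular, $\mathbb E[N_1]\le n^2$, and Phase 1 has expected length at most $n^2$.*

(c) *We have $\mathbb E[N_1(\mathcal E)]\le3D$ and $\mathbb E[N_2(\mathcal L)]\le2D$. With probability $1-e^{-\Omega(n)}$, both $|\mathcal E|\ge B$ and $|\mathcal L|\ge B$.*

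*Proof.* Every visited level is left by exactly one success. Giving a success at level $i$ the value $1/P^*(i)$ and taking expectations yields
$$\mathbb E\sum_{t<T}\frac{P_{J_t}(i_t)}{P^*(i_t)}=T_{\rm Opt}.$$
Subtracting this from $\mathbb E[T]$ proves (a). Part (b) holds because at most $k$ successes occur at the given levels.

The first two claims of (c) follow from (a). Each of the two stages spans at least $n/4$ levels, so it requires at least $n/10$ successes with probability $1-e^{-\Omega(n)}$. The number of successes in $B$ steps is dominated by $\mathrm{Bin}(B,2/n)$, whose mean is at most $n/20$. A Chernoff bound completes the proof. ∎

The rest of this section concerns RLHH. Put
$$W=w_{\max}-w_{\min},\qquad X_j=w_j-w_{\min},\qquad \eta=(n-1)\beta-1 .$$
A superscript $(t)$ denotes the value before step $t$. Weights are frozen at time $T$. A *floor step* of RLS$_j$ is an application of RLS$_j$ made while $X_j=0$. We write $N_j^0(I)$ for the number of these in $I$.

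The *increment* $\xi_t$ is $1$ after a success and $-\beta$ after a failure. The selected $X_j$ changes by $\xi_t$ and is then truncated to $[0,W]$. Given the past and $J_t$, the mean of $\xi_t$ is
$$\mu_t=-\frac{\eta}{n}\quad\text{if }J_t=1,\qquad\qquad \mu_t=\frac{(1+\beta)g_t-\eta}{n}\quad\text{if }J_t=2.\tag{1}$$
For success probability $P$ and any $\lambda>0$, the inequality $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ gives
$$\mathbb E[e^{-\lambda\xi_t}]=e^{\lambda\beta}\bigl(1-P(1-e^{-\lambda(1+\beta)})\bigr)\le\exp\Bigl(\lambda\beta-\frac{\lambda P}{1+\lambda}\Bigr).\tag{2}$$
Let $\Sigma_j[u,t)$ be the sum of the increments of RLS$_j$ in steps $u,\dots,t-1$.

**Lemma 2.** *Let $\{j,k\}=\{1,2\}$.*

(a) *For every stage $I$,*
$$\mathbb E[N_j^0(I)]\le\mathbb E\sum_{t\in I,\,J_t=k}\frac{w_{\min}}{w_k^{(t)}}\le\mathbb E[N_k(I)].$$

(b) *For $s\le t$, the difference $X_j^{(t)}-X_j^{(s)}$ lies between the minimum and the maximum of $\Sigma_j[u,t)$ over $s\le u\le t$.*

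(c) *Let $Z_j$ be the largest absolute value of $\sum_{t\in I,\,J_t=j}(\xi_t-\mu_t)$ over all intervals $I$ of steps. Then $\mathbb E[Z_j^2]\le16(1+\beta)^2n$.*

(d) *Let $\lambda>0$. Suppose that a stage starts with $X_j=x$ and that $P_j\ge(1+\lambda)\beta$ throughout it. The probability that $X_j$ falls to $y<x$ or below by the end of the stage is at most $e^{-\lambda(x-y)}+ne^{-\lambda(W-y)}$.*

*Proof.* (a) The conditional probability of a floor step of RLS$_j$ is at most $w_{\min}/(w_1+w_2)=p_k\,w_{\min}/w_k$.

(b) For the upper bound, let $u$ be the time just after the last truncation of $X_j$ at the floor in $[s,t)$. For the lower bound, use the last truncation at the cap. Take $u=s$ if there is no such truncation.

(c) The partial sums form a martingale. Its second moment is at most $(1+\beta)^2$ times the expected number of successes, hence at most $(1+\beta)^2n$. The variable $Z_j$ is at most twice the largest absolute value of this martingale.

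(d) By (2), $e^{-\lambda\Sigma_j[u,t)}$ is a supermartingale in $t$ within the stage, for every stopping time $u$ in the stage. As in (b), a fall to $y$ requires one of two events. Either the sum from the start of the stage reaches $y-x$, or the sum from just after one of the at most $n$ successes reaches $y-W$. Apply the maximal inequality and a union bound. ∎

The next lemma shows that $w_2$ becomes large whenever RLS₁ is rarely used early on.

**Lemma 3.** *Suppose $\eta\le1/10$. With probability $1-O(1/n+\mathbb E[N_1(\mathcal E)]/n^2)$, the weight $w_2$ reaches at least $\min(w_{\max},w+n/200)$ by the end of $\mathcal E$.*

*Proof.* By Lemmata 1(c) and 2(c) and Markov's inequality, with the stated probability we have $|\mathcal E|\ge B$, $N_1(\mathcal E)\le n^2/250$ and $Z_2\le n/500$. There are then at least $n^2/50$ early RLS₂ steps, and each has $\mu_t\ge0.4/n$. Their increments sum to at least $n/125-n/500\ge n/200$. Unless the cap is reached, truncation only increases $w_2$. ∎

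## 3 RLHH Can Achieve Overhead $O(n^{3/2})$

In this section we analyse the configuration
$$\alpha=1,\qquad\beta=\frac1{n-1},\qquad w=w_{\min}=\frac1{\sqrt n},\qquad w_{\max}=w_{\min}+\lceil\sqrt n\,\rceil.\tag{3}$$
Write $a=n^{-1/2}$. Then $W=\lceil\sqrt n\,\rceil$ and $a/W\le1/n$.

Here $\eta=0$. The increments of RLS₁ have mean $0$ and second moment $\beta$. Those of RLS₂ have mean $\beta g_t$ and second moment at most $3\beta$. Both $X_j$ are always multiples of $\beta$, so truncation at the floor occurs only in floor steps.

We bound the charges of Lemma 1(a) separately for the two phases.

### 3.1 The Cost of RLS₁ in Phase 1

Lemma 4 bounds the use of RLS₁ in terms of the weight of RLS₂. Lemma 5 applies this to the early stage, and Lemma 6 extends the result to all of Phase 1.

**Lemma 4.** *For configuration (3) and every stage $I$ starting at time $0$,*
$$\mathbb E[N_1(I)]\le(2W+2)\;\mathbb E\sum_{t\in I,\,J_t=2}\frac a{a+X_2^{(t)}}.$$

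*Proof.* The function $\varphi(x)=x(2W+2-x)$ is increasing on $[0,W+1]$, so truncation at the cap only lowers it. An RLS₁ step with $X_1>0$ therefore changes $\varphi(X_1)$ by at most $-\beta$ in expectation. A floor step changes it by $(2W+1)/n\le(2W+1)\beta$ in expectation.

The potential starts at $0$ and is never negative. Summing drifts gives $\mathbb E[N_1(I)]\le(2W+2)\,\mathbb E[N_1^0(I)]$. Now apply Lemma 2(a). ∎

**Lemma 5.** *For configuration (3),*
$$\mathbb E\sum_{t\in\mathcal E,\,J_t=2}\frac a{a+X_2^{(t)}}=O(n),\qquad\text{and hence}\qquad\mathbb E[N_1(\mathcal E)]=O(n^{3/2}).$$

*Proof.* All sums in this proof range over the early RLS₂ steps, whose expected number is at most $n^2$. Considering the cases $x<1$, $1\le x\le W/2$ and $W/2<x\le W$ shows that
$$\frac a{a+x}\le2e^{-x/4}+\frac2n(W-x)+\frac2n.\tag{4}$$

By (2) with $P\ge3/(2n)$, each of these steps satisfies $\mathbb E[e^{-\xi_t/4}]\le1-1/(25n)$. Truncation at the floor lowers $e^{-X_2/4}$, and truncation at the cap raises it by at most $e^{-W/4}$. Summing drifts gives
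$$\mathbb E\sum e^{-X_2/4}\le25n\,(1+n^2e^{-W/4})=O(n).$$

Neither truncation increases $(W-X_2)^2$. Its expected change in one of these steps is therefore at most $-\beta(W-X_2)+3\beta$. Summing drifts gives
$$\mathbb E\sum(W-X_2)\le W^2/\beta+3n^2=O(n^2).$$

Inserting both estimates into (4) proves the first claim. The second follows from Lemma 4. ∎

**Lemma 6.** *For configuration (3), the expected charge in Phase 1 is $O(n^{3/2})$.*

*Proof.* There are $O(n^{3/4})$ levels with $0\le g<n^{-1/4}$. By Lemma 1(b) they take $O(n^{7/4})$ expected steps, each charged at most $n^{-1/4}$. It remains to show that $\mathbb E[N_1(\mathcal A)]=O(n^{3/2})$ for the stage $\mathcal A=\{t<T:g_t\ge n^{-1/4}\}$.

Let $\rho$ be the first time $t\ge|\mathcal E|$ with $t\notin\mathcal A$ or $X_2^{(t)}\le W/2$. Between the end of $\mathcal E$ and $\rho$ we have $a/(a+X_2)\le2/n$. Lemmata 1(b), 4 and 5 thus give $\mathbb E[N_1([0,\rho))]=O(n^{3/2})$.

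By Lemmata 3 and 5, $X_2$ reaches $W$ by the end of $\mathcal E$ with probability $1-O(n^{-1/2})$. From that moment until the end of $\mathcal A$, Lemma 2(d) applies with $\lambda=n^{-1/4}/2$. It bounds the probability of a fall to $W/2$ by $(n+1)\exp(-n^{1/4}/4)$.

Hence $\Pr(\rho\in\mathcal A)=O(n^{-1/2})$. On this event the rest of $\mathcal A$ takes at most $n^2$ expected steps, which contributes another $O(n^{3/2})$. ∎

### 3.2 The Cost of RLS₂ in Phase 2

In Phase 2, the mean increment of RLS₂ is exactly $-\beta$ times its charge. The charges are therefore paid for by the weight that RLS₂ brings into the phase and by the penalties it avoids at the floor.

**Lemma 7.** *For configuration (3), the expected charge $R$ in Phase 2 is $O(n^{3/2})$.*

*Proof.* An RLS₂ step changes $X_2$ by at most $\xi_t$, plus $\beta$ if it is a floor step. Summing drifts over Phase 2 gives $-W\le-\beta R+\beta\,\mathbb E[N_2^0]$.

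Let $U$ be the number of RLS₁ steps in the whole run that are made with $X_1<1$. In all other RLS₁ steps, $w_{\min}/w_1\le a$. By Lemmata 2(a) and 1(b),
$$R\le nW+\mathbb E[N_2^0]\le nW+an^2+\mathbb E[U].\tag{5}$$

We first count the floor steps of RLS₁. The expected change of $(W-X_1)^2$ is $-(2W-1)/n\le-W/n$ in a floor step, and at most $\beta$ in any other RLS₁ step. Summing drifts gives
$$\mathbb E[N_1^0]\le\frac nW\,(W^2+\beta n^2)=O(n^{3/2}).$$

Next let $\psi(x)=(1-1/n)^{x/\beta}$. Then $\psi(1)\ge1/e$ and $(1-1/n)\psi(x-\beta)=\psi(x)$. An RLS₁ step from $X_1=x>0$ therefore increases $\psi(X_1)$ in expectation by
$$\frac{\psi(\min(x+1,W))}{n}\ge\frac{\psi(x)}{en}.$$
In a floor step, the expected increase is at least $\psi(0)/(en)-1/n$.

Since $\psi(X_1)$ starts at its maximum, summing drifts gives $\mathbb E\sum_{t:J_t=1}\psi(X_1^{(t)})\le e\,\mathbb E[N_1^0]$. As $\psi\ge1/e$ on $[0,1]$, we obtain $\mathbb E[U]\le e^2\,\mathbb E[N_1^0]=O(n^{3/2})$. The claim follows from (5). ∎

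### 3.3 Total Expected Runtime

Lemmata 1(a), 6 and 7 together prove the main result of this section.

**Theorem 1.** *With the operators RLS₁ and RLS₂ and configuration (3), RLHH optimises LeadingOnes in expected time*
$$\mathbb E[T]=\frac{1+\ln2}{4}n^2+O(n^{3/2}).$$

## 4 Every Configuration of RLHH Has Overhead $\Omega(n^{3/2})$

In this section we show that Theorem 1 cannot be improved by tuning. Lemma 8 rules out large caps when the penalty is small, and Lemma 9 rules out large penalties. For the remaining configurations, Lemmata 10 and 11 show that a cheap early stage forces $w_1$ to return quickly to the floor. Theorem 2 then shows that this makes the late stage expensive.

### 4.1 The Cost of a Large Cap

**Lemma 8.** *Consider a sequence of configurations with $\alpha=1$, $\eta\le O(n^{-1/2})$ and $D=o(n^2)$. Then*
$$w_{\max}\le(1+o(1))\frac Dn+O(\sqrt n).$$

*Proof.* Let $m=\min(w_{\max},w+n/200)$. Neither weight ever exceeds $\min(w_{\max},w+n)\le200m$. By Lemmata 1(c) and 3, with probability $1-o(1)$ the weight $w_2$ reaches at least $m$ by the end of $\mathcal E$.

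Let $\varepsilon=(\sqrt D+1)/n=o(1)$. We have $\mathbb E\sum_{t\in\mathcal L}p_2^{(t)}=\mathbb E[N_2(\mathcal L)]\le2D$. By Markov's inequality and Lemma 1(c), with probability $1-o(1)$ this sum is at most $\varepsilon B$ and has at least $B$ terms. Some late step then has $p_2\le\varepsilon$, and so $w_2\le400\varepsilon m$.

Thus $w_2$ falls by $(1-o(1))m$ with probability $1-o(1)$. By (1) and Lemma 2(b), no fall of $w_2$ exceeds
$$Z_2+\frac{1+\beta}n\sum_{t:\,J_t=2,\ g_t<0}|g_t|+\frac{\max(\eta,0)}n\,T .$$
We take expectations, using Lemmata 1(a) and 2(c), $\beta=O(1/n)$ and $\mathbb E[T]=O(n^2)$. This gives
$$m\le(1+o(1))D/n+O(\sqrt n).$$
The right-hand side is $o(n)$, so $m=w_{\max}$. ∎

**Corollary 1.** *Let $\gamma>0$ be constant. With the parameters of [14], namely $\alpha=1+1/\log n$, $\beta=1/n$, $w_{\min}=1$, $w=\log n$ and $w_{\max}=n/\log^{1+\gamma}n$, RLHH has overhead*
$$D\ge(1-o(1))\frac{n^2}{\log^{1+\gamma}n}.$$

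*Proof.* After dividing all parameters by $\alpha$, we have $\eta<0$, and the cap has changed by a factor $1-o(1)$. Apply Lemma 8 to those $n$ for which $D\le n^2/\log^{1+\gamma}n$. ∎

### 4.2 The Cost of a Large Penalty

For the rest of Section 4 we assume the following, aiming at a contradiction.

> **(H)** Along an infinite sequence of problem sizes, there are configurations with $D=o(n^{3/2})$.

Lemma 1(c) gives
$$\sum_{t<B}\mathbb E[p_1^{(t)}]\le\mathbb E[N_1(\mathcal E)]+B\Pr(|\mathcal E|<B)\le3D+1 .$$
Hence there is a deterministic time $t^*\in[n,B)$ with
$$\mathbb E[p_1^{(t^*)}]=o(n^{-1/2}),\qquad\mathbb E[N_1([0,t^*))]=o(n^{3/2}).\tag{6}$$
In particular $W>0$, since otherwise $p_1=1/2$ at all times. A reward larger than $W$ has the same effect as the reward $W$. After rescaling, we may therefore assume $\alpha=1\le W$.

For the late stage, Lemmata 1(c) and 2(a) give
$$\mathbb E[N_1(\mathcal L)]\ge n^2/50,\qquad\mathbb E[N_1^0(\mathcal L)]\le2D.\tag{7}$$

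**Lemma 9.** *Under (H), we have $\eta\le O(n^{-1/2})$ and $W=O(\sqrt n)$.*

*Proof.* The second claim follows from the first by Lemma 8. For the first we may assume $\eta>0$, so that $\beta>1/n$.

We begin by bounding the initial weight. We have
$$w-\beta N_1([0,t^*))\le w_1^{(t^*)}\le(2w+n)\,p_1^{(t^*)}.$$
By (6), $w\le\beta n^{3/2}+(2w+n)/\sqrt n$, which implies $w=O(\beta n^{3/2})$.

The increments of RLS₁ have negative mean, so Lemma 2(b) gives $X_1\le w+Z_1$ at all times. By Lemma 2(c), the expected value of $X_1$ at the start of $\mathcal L$ is $O(\beta n^{3/2})$.

An RLS₁ step changes $X_1$ by at most $\xi_t$, plus $\beta$ if the step ends at the floor. In that case the next RLS₁ step, if there is one, is a floor step. So at most $N_1^0(\mathcal L)+1$ late RLS₁ steps end at the floor. Summing drifts over $\mathcal L$ and using (7) gives
$$0\le O(\beta n^{3/2})-\frac{\eta n}{50}+\beta(2D+1).$$
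Since $\beta=(1+\eta)/(n-1)$, this yields $\eta/(1+\eta)=O(n^{-1/2})$, and the claim follows. ∎

### 4.3 The Trade-off Between the Two Stages

We have $X_1/W\le w_1/w_{\max}\le2p_1$. By (6) and Lemma 9,
$$\mathbb E[X_1^{(t^*)}]=o(W/\sqrt n)=o(1).\tag{8}$$

On the other hand, RLS₁ is lucky at the start with constant probability. Let $G$ be the event that the first success of the run is due to RLS₁ and occurs within the first $n$ steps.

To bound $\Pr(G)$, fix $t$. For each sequence of selections in steps $0,\dots,t$, multiply its selection probabilities, assuming that steps $0,\dots,t-1$ fail. The initial weights are equal, so by symmetry these products sum to $1/2$ over the sequences ending in RLS₁. Each step fails with probability at least $1-2/n$. Therefore
$$\Pr(G)\ge(1-2^{-n})\sum_{t<n}\frac1{2n}\Bigl(1-\frac2n\Bigr)^t\ge\frac1{16}.$$
Let $t_0$ be the time just after the first success, or $n$ if that is smaller. Then $t_0\le t^*$, and $X_1^{(t_0)}\ge1$ on $G$.

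**Lemma 10.** *Under (H), we have $n\beta=\Omega(W/\sqrt n)$.*

*Proof.* Suppose $n\beta\le\min(1/2,W/\sqrt n)$, and put $\lambda=1/(2n\beta)\ge1$. Then $(1+\lambda)\beta\le1/n=P_1$. By Lemma 2(d), the probability given $G$ that $X_1$ falls to $1/2$ after $t_0$ is at most
$$e^{-\lambda/2}+ne^{-\lambda W/2}\le e^{-1/2}+ne^{-\sqrt n/4}\le\frac23 .$$
So $\mathbb E[X_1^{(t^*)}]\ge1/96$, which contradicts (8) for large $n$. Hence $n\beta>\min(1/2,W/\sqrt n)$. This proves the claim because $W=O(\sqrt n)$. ∎

The success probability of RLS₁ does not depend on the fitness. Observed only at RLS₁ steps, $X_1$ therefore follows a random walk with independent, identically distributed increments, truncated to $[0,W]$. Let $h(x)$ be the expected number of steps this walk, continued indefinitely, needs to reach $0$ from $x$.

The function $h$ is bounded, because $\lceil W/\beta\rceil$ consecutive failures lead to $0$ from any state. By first-step analysis, the expected change of $h(X_1)$ in an RLS₁ step is
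$$-1\quad\text{if }X_1>0,\qquad\qquad h(1)/n\quad\text{if }X_1=0.\tag{9}$$

**Lemma 11.** *Under (H), we have $h(1)=o(n^{3/2})$ and $\max_xh(x)=o(n^2)$.*

*Proof.* Truncation is monotone and does not increase distances. Two walks driven by the same increments thus keep their order, and their distance never grows. It follows that $h$ is non-decreasing. Also, a walk started at $x+y$ is at height at most $x$ when the walk started at $y$ reaches $0$. Hence $h(x+y)\le h(x)+h(y)$, and so
$$h(x)\le\lceil x\rceil\,h(1).\tag{10}$$

For $0<x<1$ we need a sharper estimate. The walk succeeds or reaches $0$ within at most $n$ expected steps. The success comes first with probability at most $\lceil x/\beta\rceil/n$, and it leaves the walk below height $2$. Together with (10), this gives
$$h(x)\le n+2h(1)\Bigl(x+\frac x{n\beta}+\frac1n\Bigr)\qquad\text{for all }x\in[0,W].$$
By (8) and Lemma 10, $\mathbb E[h(X_1^{(t^*)})]\le n+o(h(1))$.

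By (9), $h(X_1^{(t)})+N_1([0,t))$ is a non-negative submartingale. Comparing times $t_0$ and $t^*$ and using (6), we obtain
$$\frac{h(1)}{16}\le\mathbb E[h(X_1^{(t_0)})]\le n+o(h(1))+o(n^{3/2}).$$
Thus $h(1)=o(n^{3/2})$. The second claim follows from (10) and $W=O(\sqrt n)$. ∎

We can now prove the main result of this section.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that, for every $n\ge n_0$ and every configuration, RLHH with the operators RLS₁ and RLS₂ has expected runtime at least $T_{\rm Opt}+cn^{3/2}$ on LeadingOnes.*

*Proof.* If the statement fails, then (H) holds. Summing the drifts (9) over $\mathcal L$ gives
$$\mathbb E[N_1(\mathcal L)]\le\max_xh(x)+\Bigl(1+\frac{h(1)}n\Bigr)\mathbb E[N_1^0(\mathcal L)].$$
By (7) and Lemma 11, the left-hand side is at least $n^2/50$, while the right-hand side is $o(n^2)+o(\sqrt n)\cdot o(n^{3/2})=o(n^2)$. This is a contradiction. ∎

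## 5 Comparison with the Random Gradient Hyper-Heuristics

In this section we bound the overheads of GRG and ARG, again on LeadingOnes with RLS₁ and RLS₂.

### 5.1 Generalised Random Gradient

As exploited in [11], GRG keeps an operator for a time that grows exponentially with the product of $\tau$ and its success probability. For $0\le P<1$ and $0\le\ell\le\tau$, define
$$A_\ell(P)=\sum_{r=\ell+1}^{\tau}(1-P)^{-r},\qquad A(P)=A_0(P).$$
Then $A_\tau=0$, $PA(P)=(1-P)^{-\tau}-1$, and
$$A_\ell(P)=1+PA_0(P)+(1-P)A_{\ell+1}(P)\qquad(\ell<\tau).\tag{11}$$
So $A_\ell(P)$ is the expected remaining time for an operator with constant success probability $P$ after $\ell$ consecutive failures.

**Lemma 12.** *Let $\{j,k\}=\{1,2\}$ and $P,Q\in[0,1)$. Let $I$ be the stage that GRG spends in an interval of fitness levels on which $P_j\le P$ and $P_k\ge Q$. With $\kappa=A(P)/A(Q)$,*
$$\mathbb E[N_j(I)]\le\kappa\,\mathbb E[N_k(I)]+2A(P).$$

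*Proof.* Let $\ell$ be the number of consecutive failures since the current operator was chosen or last succeeded. Use the potential $A_\ell(P)$ if this operator is RLS$_j$, and $-\kappa A_\ell(Q)$ if it is RLS$_k$. Its absolute value is at most $A(P)$. After a new uniform choice its mean is $0$, which agrees with $A_\tau=0$.

By (11) and $A_0\ge A_{\ell+1}$, the drift is at most $-1$ in RLS$_j$ steps and at most $\kappa$ in RLS$_k$ steps. Summing drifts over $I$ proves the claim. ∎

**Theorem 3.** *For every learning period, GRG has overhead $\Omega(n^2/\log^2n)$. For $\tau=\lceil cn\ln n\rceil$ with any constant $0<c<1$, its overhead is $\Theta(n^2/\log^2n)$.*

*Proof.* Put $\delta=1/\ln n$ and $A=A(1/n)=n\bigl((1-1/n)^{-\tau}-1\bigr)$.

*Lower bound when $A>\delta n^2/20$.* With probability $1/2$ the first operator is RLS₁. Let $V$ be the time until it fails $\tau$ times in a row, continuing its trials beyond $T$ if necessary. We have $\mathbb E[V]=A$ and $\mathbb E[V-B\mid V>B]\le A$. Hence
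$$\mathbb E[\min(V,B)]\ge\max\{A\Pr(V\le B),\,B\Pr(V>B)\}\ge\min(A,B)/2 .$$
Lemma 1(c) gives $3D\ge\min(A,B)/4-1=\Omega(\delta n^2)$.

*Lower bound when $A\le\delta n^2/20$.* In this case $\tau\le n\ln n$. Let $I$ be the stage with $-2\delta\le g_t\le-\delta$. It spans $\delta n/2+O(1)$ levels, and all success probabilities there are at most $1/n$. Thus $\mathbb E|I|\ge\delta n^2/5$.

Apply Lemma 12 with $j=1$, $P=1/n$ and $Q=(1-2\delta)/n$. Here $\kappa\le(1+2\delta/(n-1))^\tau\le e^3$, so
$$\delta n^2/5\le(1+e^3)\,\mathbb E[N_2(I)]+\delta n^2/10 .$$
By Lemma 1(a), $D\ge\delta\,\mathbb E[N_2(I)]=\Omega(\delta^2n^2)$.

*Upper bound.* Split each phase into the stages with $r\delta\le|g_t|<(r+1)\delta$, for $r=0,\dots,\lfloor1/\delta\rfloor$. In each stage apply Lemma 12 with RLS$_j$ the worse operator. Take $(nP,nQ)=(1,1+r\delta)$ in Phase 1 and $(nP,nQ)=(1-r\delta,1)$ in Phase 2. In both cases $A(P)\le A=O(n^{1+c})$.

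The terms with index above $\tau/2$ make up at least half of $A(P)$. Comparing them with the corresponding terms of $A(Q)$ gives
$$\kappa\le2\Bigl(\frac{1-Q}{1-P}\Bigr)^{\tau/2}\le2e^{-(Q-P)\tau/2}\le2e^{-cr/2}.$$
By Lemma 1(b), the better operator is applied $O(\delta n^2)$ times per stage in expectation. Each step of the worse operator is charged at most $(r+1)\delta$. Therefore
$$D\le\sum_{r=0}^{\lfloor1/\delta\rfloor}(r+1)\,\delta\cdot O\bigl(e^{-cr/2}\delta n^2+n^{1+c}\bigr)=O(\delta^2n^2).\qquad∎$$

Theorem 3 covers the learning period $0.6\,n\ln n$ used in the experiments of [14]. By Corollary 1, this GRG is faster for all large $n$ than the RLHH configuration of [14] with any fixed $\gamma\in(0,1)$. This agrees with the observation in [14] that RLHH with $\gamma=0.9$ eventually falls behind GRG.

### 5.2 Adaptive Random Gradient

ARG pays once to raise $\tau$ from its initial value, and then pays repeatedly for the failed rounds that keep $\tau$ large. The next theorem bounds both costs. It includes the range $\sigma\in\Omega(\log^4n)\cap o(\sqrt{n/\log n})$ for which optimality is proved in [7].

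**Theorem 4.** *Let $F>1$ be constant, and let $\sigma=\omega(\log n)$ and $\sigma=o(\sqrt n)$. Then ARG with initial learning period $1$ has overhead $\Omega(\sigma^2n+n^2/\sigma)$, which is $\Omega(n^{5/3})$.*

*Proof.* Put $K=\sigma n/4$. Let $\mathcal G$ be the event that $|\mathcal E|\ge B$ and that, among the first $B$ steps,

- any $\lceil K\rceil$ consecutive steps contain fewer than $\sigma$ successes, and
- any $2\sigma n$ consecutive steps contain at least $\sigma$ successes.

Early steps succeed with probability between $1/n$ and $2/n$. Lemma 1(c), Chernoff bounds and a union bound give $\Pr(\mathcal G)=1-n^{-\omega(1)}$. On $\mathcal G$, every round that starts before time $B/2$ lasts between $\min(\tau,K)$ and $2\sigma n$ steps, and it fails if $\tau\le K$.

Call a round *fresh* if it starts before time $B/2$ with a new uniform choice of operator. Let $Y$ be the sum of $\min(\tau,K)$ over all fresh rounds, so that $Y\le BK$. The fresh rounds that choose RLS₁ contribute $\mathbb E[Y]/2$ in expectation. On $\mathcal G$, their contribution is at most $N_1(\mathcal E)$. Hence
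$$3D\ge\mathbb E[Y]/2-o(1),$$
and it suffices to bound $Y$ from below on $\mathcal G$.

Initially the rounds fail, with $\tau=1,F^{1/\sigma},F^{2/\sigma},\dots$, until $\tau$ exceeds $K$. This geometric sum is $\Theta(\sigma K)=\Theta(\sigma^2n)=o(n^2)$. All these rounds are therefore fresh, and $Y=\Omega(\sigma^2n)$.

At the end of this rise, $K<\tau\le FK$. The next $q=\lfloor B/(8\sigma n)\rfloor=\Theta(n/\sigma)$ rounds end before time $B/2$. During them $\tau\ge K/F$, because $\tau$ can decrease only when it exceeds $K$. If $u$ of these rounds fail, the total change of $\log_F\tau$ satisfies
$$\frac u\sigma-\frac{q-u}{\sigma^2}\ge-2,\qquad\text{and so}\qquad u\ge\frac q{2\sigma}-2\sigma .$$
Each failure is followed by a fresh round that adds at least $K/F$ to $Y$. Thus $Y\ge\Omega(n^2/\sigma)-O(\sigma^2n)$.

Together, the two bounds give $Y=\Omega(\sigma^2n+n^2/\sigma)$. Finally, $\max(\sigma^2n,n^2/\sigma)\ge n^{5/3}$ for every $\sigma$. ∎

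## 6 Conclusion

On LeadingOnes with RLS₁ and RLS₂, the best expected runtime over all configurations of RLHH is
$$\frac{1+\ln2}{4}n^2+\Theta(n^{3/2}).$$
This order is attained when reward and penalty balance exactly for RLS₁, the cap is about $\sqrt n$ times the reward, and the floor is $1/\sqrt n$ times the reward. The overhead is then polynomially smaller than that of GRG with any learning period, and than that of ARG in the range of Theorem 4.

The results are asymptotic, and our configuration uses knowledge of the success probability of RLS₁. It remains open whether a comparable advantage is possible without this knowledge. The overhead with three or more operators is also open, since the best operator then changes at several different success probabilities.

## References

1. F. Alanazi, P. K. Lehre. Limits to learning in reinforcement learning hyper-heuristics. *EvoCOP*, 2016.
2. S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, 2003.
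3. S. Böttcher, B. Doerr, F. Neumann. Optimal fixed and adaptive mutation rates for the LeadingOnes problem. *PPSN*, 2010.
4. E. K. Burke et al. Hyper-heuristics: a survey of the state of the art. *Journal of the Operational Research Society* 64, 2013.
5. B. Doerr. Analyzing randomized search heuristics via stochastic domination. *Theoretical Computer Science* 773, 2019.
6. B. Doerr, C. Doerr, J. Yang. $k$-bit mutation with self-adjusting $k$ outperforms standard bit mutation. *PPSN*, 2016.
7. B. Doerr, P. S. Oliveto, J. A. Warwicker. Selection hyper-heuristics can automatically adjust the learning period to optimally solve pseudo-Boolean problems. arXiv:2605.29916, 2026.
8. R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.
9. I. Erev, A. E. Roth. Predicting how people play games: reinforcement learning in experimental games with unique, mixed strategy equilibria. *American Economic Review* 88, 1998.
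10. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.
11. A. Lissovoi, P. S. Oliveto, J. A. Warwicker. Simple hyper-heuristics control the neighbourhood size of randomised local search optimally for LeadingOnes. *Evolutionary Computation* 28, 2020.
12. M. Mitzenmacher, E. Upfal. *Probability and Computing*, 2nd edition. Cambridge University Press, 2017.
13. A. Nareyek. Choosing search heuristics by non-stationary reinforcement learning. In *Metaheuristics: Computer Decision-Making*. Kluwer, 2003.
14. P. S. Oliveto, Z. Wang, P. Wu, M. Xu. On the runtime analysis of reinforcement learning hyper-heuristics. arXiv:2607.22036, 2026.
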